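\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{The limit laws of a summand under extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number $n\geq2$ of nonnegative i.i.d.\ variables is conditioned on the
value of its sum, which tends to infinity. We find all nondegenerate limit laws
of one summand, centered and scaled, in two settings: weak convergence with a
monotone scale, and, for summands with a density, convergence in variation with
an arbitrary scale. The limit is normal, Beta$(\gamma,(n-1)\gamma)$ or
Bernoulli$(1/n)$. It is normal when all exponential moments are finite. For
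bounded densities we determine the domains of attraction in variation. For
bounded densities with all exponential moments, a limit in variation for a single
sample size implies the Gibbs conditional principle at every extreme level.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent copies of a nonnegative unbounded random
variable $X$, with sum $S_1^n$ and mean $\bar X$. This paper concerns the law of
$X_1$ given $\bar X=a$, as $a\to\infty$. When the tail of $X$ is light and
regular, all the summands gather around $a$; see \cite{FS,BC1}. Biret,
Broniatowski and Cao \cite{BBC}, following \cite{BC2}, show that for growing $n$
the fluctuations around $a$ are Gaussian. For fixed $n$ the same behaviour
underlies the convolution formulas of \cite{BKR93}. These results on fluctuations
assume that the logarithm of the density is close to a smooth concave function
whose curvature changes slowly, so the Gaussian shape is already present in the
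hypotheses.

We ask whether the conditioning itself forces this shape. Suppose only that, for
some fixed $n$, the conditional law of $X_1$ converges after centering and
scaling. What can the limit be, and what does its existence say about $X$?

The question is related to the Gibbs conditional principle. Write
\[
\Phi(t):=Ee^{tX},\qquad t^+:=\sup\{t:\Phi(t)<\infty\}\in[0,\infty].
\]
For $t<t^+$ the tilted law is $e^{tx}P(X\in dx)/\Phi(t)$, and $\Pi^a$ denotes the
tilted law with mean $a$. Under suitable smoothness conditions, the law of $X_1$
given $\bar X=a$ approaches $\Pi^a$ as $n\to\infty$; see \cite{DF}. The closest
earlier result to ours is due to Balkema, Kl\"uppelberg and Resnick
\cite{BKR99,BKR03}: if the tilted laws converge in type as $t\uparrow t^+$, then
the limit is normal or, up to sign, gamma. This does not settle our question. For
fixed $n$, a tilted law is only a mixture of conditional laws, whose scales may
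vary widely, and we do not know in advance that it converges.

We prove that there are three types of limit, provided that either the scale is
monotone, or $X$ has a density and the convergence holds in variation. They are
the normal law, the laws Beta$(\gamma,(n-1)\gamma)$, and the Bernoulli$(1/n)$
law, which describes one big jump. Only the first can occur when $t^+=\infty$. In
the first two cases the convergence of the tilted laws is part of the conclusion.
Sufficient conditions for one big jump, or for an equal split of the sum, are
known \cite{AL,Leh}. We know of no earlier classification with a free choice of
scale.

Section \ref{notation} gives the hypotheses, and Section \ref{tilt} draws their
consequences for the tilted laws. Section \ref{limits} contains the
classification and the domains of attraction. Section \ref{gibbs} derives the
Gibbs principle, with no growth condition on the level. The longer proofs are in
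Section \ref{appendix}.

The argument has two parts. First, the absence of a big jump yields reverse moment
inequalities, which make the standardized tilted laws relatively compact. This
step is in the spirit of the lower limit theorems of Rudin \cite{Ru} and of Foss
and Korshunov \cite{FK}. Second, every limit point satisfies an exact identity
with an unknown scale. We show that this scale is constant or linear, and conclude
by the regression method of Lukacs and Laha \cite{Lu,LL}.

\section{Notation and hypotheses}\label{notation}

The integer $n\geq2$ is fixed. Under $P_t$ the $X_i$ are i.i.d.\ with the tilted
law of parameter $t$, whose mean and variance are $m=m(t)$ and $s^2=s^2(t)$. Put
\[
Z_i:=\frac{X_i-m}{s},\qquad \kappa(t):=E_tZ_1^3,\qquad \kappa_4(t):=E_tZ_1^4-3 .
\]
Differentiation of $\log\Phi$ gives
\begin{equation}\label{ode}
m'=s^2,\qquad (1/s)'=-\kappa/2,\qquad
\kappa'=s\left(\kappa_4-\tfrac32\kappa^2\right).
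\end{equation}
If $X$ has a density $p$, then $\bar\pi_t$ is the density of $Z_1$ under $P_t$.
The standard normal density is $\phi$. Two laws have the same \emph{type} if one
is the image of the other under an increasing affine map.

Let $P^a$ be an exchangeable version of the law of $(X_1,\ldots,X_n)$ given
$\bar X=a$. It is also a version of this conditional law under every $P_t$.
Statements about large $a$ are understood outside a fixed null set for the law of
$\bar X$. Our basic hypothesis is the following.
\begin{itemize}
\item[(H)] There are measurable functions $b$ and $\sigma>0$, and a nondegenerate
law $\nu$, such that the law of $Y_1:=(X_1-b(a))/\sigma(a)$ under $P^a$ converges
weakly to $\nu$ as $a\to\infty$.
\end{itemize}
It will be combined with \emph{one} of the following two conditions.
\begin{itemize}
\item[(M)] The function $\sigma$ is monotone for large $a$.
\item[(V)] $X$ has a density, and the convergence in (H) holds in variation.
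\end{itemize}
Under (M) the law of $X$ may be discrete or singular. Under (V) the scale is
arbitrary, and $\nu$ necessarily has a density $f$. We then write
$f_{b,\sigma}(x):=\sigma^{-1}f((x-b)/\sigma)$.

\begin{example}\label{three}
If $X$ is half-normal, then $X_1-a$ tends in variation to $N(0,1-1/n)$. If $X$ is
gamma with shape $\gamma$, then $X_1/(na)$ is exactly
Beta$(\gamma,(n-1)\gamma)$. If $p(x)=(1+x)^{-2}$, then $X_1/(na)$ tends weakly to
Bernoulli$(1/n)$.
\end{example}

We call the type of Bernoulli$(1/n)$ the \emph{big jump type}, and its mirror
image the \emph{reversed type}. They coincide when $n=2$.

Two consequences of (H) will be used often. Define $Y_i$ in the same way as
$Y_1$. The $Y_i$ are tight, so their mean $\bar Y=(a-b(a))/\sigma(a)$ is bounded
for large $a$, and $(X_1-a)/\sigma(a)$ is tight. Also, since $\nu$ is
nondegenerate, there are $\eta,a_0>0$ with
$P^a(|X_1-a|\geq\eta\sigma(a))\geq\eta$ for $a\geq a_0$. Hence
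\begin{equation}\label{scale}
E_t[\sigma(\bar X)^2;\ \bar X\geq a_0]\leq\eta^{-3}E_t(X_1-\bar X)^2
\leq\eta^{-3}s^2 .
\end{equation}
We increase $a_0$ when needed.

\section{Tilted laws with extreme parameter}\label{tilt}

All limits in $t$ are taken as $t\uparrow t^+$. We start with some elementary
facts about the skewness. The last assertion of the lemma is known; see
\cite{BKR03}.

\begin{lemma}\label{skew}
Assume that $m(t)\to\infty$.
\begin{itemize}
\item[(i)] $\limsup\kappa\geq0$.
\item[(ii)] If $\liminf\kappa>0$, then $t^+<\infty$. If moreover $\kappa$ is
bounded, then $s$ and $m$ are both of exact order $1/(t^+-t)$.
\item[(iii)] If $\kappa$ is bounded, then $\int^{t^+}s\,dt=\infty$. There is also
$u_0>0$ such that, uniformly in $|u|\leq u_0$, the point $t'=t+u/s(t)$ tends to
$t^+$ from below, and eventually
\[
\tfrac12\leq s(t')/s(t)\leq2,\qquad E_te^{uZ_1}\leq e^{2u^2}.
\]
If $\kappa\to0$, then $Z_1$ tends in law to $N(0,1)$.
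\end{itemize}
\end{lemma}

\begin{proof}
We use (\ref{ode}) and $\int^{t^+}s^2dt=\infty$. If $\kappa\leq-c<0$ eventually,
then $1/s$ increases at least linearly and this integral is finite. This proves
(i). In (ii) the positive function $1/s$ decreases at least linearly, so
$t^+<\infty$. Its limit must be $0$, and the orders follow by integration.

In (iii) the function $1/s$ is $L$-Lipschitz for some $L>0$. Eventually it is at
most $L(t^+-t)$ if $t^+<\infty$, and at most $2Lt$ otherwise. Take $u_0=1/(4L)$,
and note that the second derivative of $u\mapsto\log E_te^{uZ_1}$ is
$s^2(t')/s^2(t)$. This ratio tends to $1$ when $\kappa\to0$.
\end{proof}

\medskip
Hypothesis (H) concerns high levels only. To use it under $P_t$ we need
\begin{equation}\label{escape}
X_1\longrightarrow\infty\quad\text{in $P_t$-probability},
\end{equation}
which implies $m(t)\to\infty$.

\begin{proposition}\label{moments}
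Assume (H).
\begin{itemize}
\item[(i)] If $t^+=\infty$, or if $\nu$ is not of big jump type, then
(\ref{escape}) holds.
\item[(ii)] Assume (\ref{escape}). Then $E_t(Z_1)_+^3$ is bounded near $t^+$ if
$\nu$ is not of big jump type, or if $\sigma$ is eventually nonincreasing.
Likewise $E_t(Z_1)_-^3$ is bounded near $t^+$ if $\nu$ is not of reversed type,
or if $\sigma$ is eventually nondecreasing.
\end{itemize}
\end{proposition}

A subset of the plane is called \emph{monotone} if $(x-x')(y-y')$ is nonnegative
for all pairs of its points, or nonpositive for all pairs.

\begin{proposition}\label{identity}
Assume (H) and (\ref{escape}). Let $t_k\to t^+$ be such that $E_{t_k}|Z_1|^3$ is
bounded and the law of $Z_1$ tends weakly to $w$. Then $\nu$ has finite variance,
so we may normalize it to have mean $0$ and variance $1$. On some probability
space there are i.i.d.\ variables $\xi_1,\ldots,\xi_n$ with law $w$ and average
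$\bar\xi$, and a variable $\Sigma\geq0$, such that
\begin{equation}\label{key}
\xi_1=\bar\xi+\Sigma Y,\qquad
Y\sim\nu\ \text{ independent of }(\bar\xi,\Sigma).
\end{equation}
Under (M) the support $\Gamma$ of $(\bar\xi,\Sigma)$ is monotone. Under (V) the
law $w$ has a density, also written $w$, we have $\|\bar\pi_{t_k}-w\|_1\to0$, and
we may take $\Sigma=\tau(\bar\xi)$ for a positive function $\tau$.
\end{proposition}

Both propositions are proved in Section \ref{appendix}.

\section{Limit laws for a fixed number of summands}\label{limits}

\subsection{The three types}

\begin{theorem}\label{types}
Let $X$ be nonnegative and unbounded, and let $n\geq2$. Assume (H), together with
(M) or (V). Then one of the following holds.
\begin{itemize}
\item[(a)] $\nu$ is normal, $m(t)\to\infty$, and the law of $Z_1$ under $P_t$
tends to $N(0,1)$.
\item[(b)] $\nu$ has the type of Beta$(\gamma,(n-1)\gamma)$ for some $\gamma>0$,
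$t^+<\infty$, $m(t)\to\infty$, and the law of $Z_1$ under $P_t$ tends to the
standardized gamma law with shape $\gamma$.
\item[(c)] $\nu$ is of big jump type, and $t^+<\infty$.
\end{itemize}
In particular $\nu$ is normal if $t^+=\infty$. Under (V), case (c) does not occur,
and the tilted laws in (a) and (b) converge in variation.
\end{theorem}

By Example \ref{three} every listed type occurs. For $n=2$ the conditional law is
symmetric, so its third moment carries no information. Under (V) we then rely on
the following exact characterization.

\begin{proposition}\label{two}
Let $w$ and $f$ be probability densities on $\mathbb R$. Assume that for almost
every $a$ there are $c(a)\geq0$ and $\tau(a)>0$ such that
\begin{equation}\label{funct}
w(a+x)\,w(a-x)=c(a)\,f(x/\tau(a))\quad\text{for almost every }x.
\end{equation}
Then $w$ is normal, or gamma up to translation and sign, or proportional to
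$e^{\lambda x}$ on an interval and zero elsewhere.
\end{proposition}

Section \ref{appendix} contains the proofs of these two results.

\begin{remark}
Theorem \ref{types} is false under (H) alone. There is a perfect set of positive
numbers which is linearly independent over $\mathbb Q$; see \cite{vN}. Rational
multiples of disjoint pieces of it form an unbounded independent set, which
carries an unbounded nonatomic law with $t^+=\infty$. For this law $X_1+X_2$
determines $\{X_1,X_2\}$. So for $n=2$ the conditional laws are all of big jump
type, although the tail is light. We do not know whether (H) alone allows a limit
outside the three types.
\end{remark}

\subsection{Domains of attraction in variation norm}

\begin{theorem}\label{domain}
Let $X$ have a bounded density. Let $w$ be $\phi$, or the standardized gamma
density with shape $\gamma$. Then (H) and (V) hold with $\nu$ normal,
respectively of type Beta$(\gamma,(n-1)\gamma)$, if and only if
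\begin{equation}\label{criterion}
m(t)\to\infty,\qquad \|\bar\pi_t-w\|_1\to0,\qquad
\bar\pi_t^{*n}(0)\to w^{*n}(0).
\end{equation}
One may then take $b(a)=a$ and $\sigma(a)=s(m^{-1}(a))$.
\end{theorem}

For $w=\phi$, the last condition says that the saddlepoint approximation of the
density of $S_1^n$ has vanishing relative error in the upper tail. Sufficient
conditions for this are given in \cite{BNK}. The proof of Theorem \ref{domain} is
in Section \ref{appendix}.

\section{From one sample size to the Gibbs principle}\label{gibbs}

We now let the sample size $N$ vary. The next result assumes neither smoothness
nor concavity of $\log p$, and nothing about the shape of the limit.

\begin{theorem}\label{principle}
Let $X$ have a bounded density, and let $t^+=\infty$. Assume that (H) and (V)
hold for one value of $n\geq2$.
\begin{itemize}
\item[(i)] For each $N\geq n$, the law of $(X_1-a)/s(m^{-1}(a))$ given $S_1^N=Na$
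tends in variation to the centered normal law with variance $1-1/N$, as
$a\to\infty$.
\item[(ii)] For every sequence $a_N\to\infty$ and every $k=k_N=o(N)$, the
variation distance between the law of $(X_1,\ldots,X_k)$ given $S_1^N=Na_N$ and
$(\Pi^{a_N})^{\otimes k}$ tends to $0$ as $N\to\infty$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{appendix}.

\begin{remark}
The densities studied in \cite{BBC} are bounded, and for them $\bar\pi_t\to\phi$
uniformly. They therefore satisfy (\ref{criterion}) with $n=2$. The loss of
independence described in \cite{BBC} for quickly growing levels concerns values of
the conditional density at fixed points, far from $a_N$. By (ii) it does not occur
in variation norm.
\end{remark}

\begin{example}
The restriction $N\geq n$ in (i) is needed. For $n\geq2$ take
\[
p(x)=c\,e^{-x^2/2}\Big(1+\sum_{j\geq1}j^{1-1/n}\,1_{[j^2,\,j^2+1/j]}(x)\Big),
\qquad x\geq0 .
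\]
The $j$th term of the sum has integral $j^{-1/n}$, and its power $1+1/n$ has
integral $j^{-1/n^2}$. Hence $m(t)-t\to0$, $s(t)\to1$, and $\bar\pi_t\to\phi$ in
$L^1$ and in $L^{1+1/n}$. Young's inequality gives (\ref{criterion}) for $n+1$
summands. However, the $n$-fold convolution of the $j$th term has a positive
height which does not depend on $j$. So the last condition in (\ref{criterion})
fails for $n$ summands along $m(t)=j^2+1/(2j)$. There is a limit in variation for
$n+1$ summands, and none for $n$.
\end{example}

\section{Appendix}\label{appendix}

\subsection{Proof of Proposition \ref{moments}}

\textbf{Step 1.} Let $R_x$ be the second largest of the numbers $|X_i-x|$. If
$\nu$ is not of big jump type, there are $\delta\in(0,1/2)$ and $a_0$ such that
\begin{equation}\label{second}
P^a(R_x\geq\delta|a-x|)\geq\delta
\end{equation}
for all $a\geq a_0$ and $x\leq a$. Otherwise there would be $a_k\to\infty$ and
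$x_k<a_k$ with $R_{x_k}/(a_k-x_k)\to0$ in $P^{a_k}$-probability. The variables
$(X_i-x_k)/(n(a_k-x_k))$ are exchangeable and have sum $1$, so the first of them
would tend to Bernoulli$(1/n)$. This contradicts the convergence of types theorem.
In the same way, (\ref{second}) holds for $a\geq a_0$ and $x\geq a$ if $\nu$ is not
of reversed type.

\textbf{Step 2.} We prove (i). It is clear if $t^+=\infty$ or $\Phi(t^+)=\infty$.
Suppose that both are finite, and use (\ref{second}) with $x=0$. Write $S=S_1^n$.
On the event $R_0\geq\delta\bar X$ we have $\max X_i\leq(1-\delta/n)S$, hence
$\sum X_i^k\leq(1-\delta/n)S^k$ for $k\geq2$. For $t<t^+$ this gives
\begin{equation}\label{recursion}
E_tX_1^k\leq E_tS^k\leq(na_0)^k+n\delta^{-2}E_t\Big(S^k-\sum_iX_i^k\Big).
\end{equation}
The case $k=2$ reads $E_tX_1^2\leq C(1+m^2)$. If $m\to\infty$, the Paley--Zygmund
inequality keeps $P_t(X_1>m/2)$ away from $0$. This is impossible, since the
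tilted laws converge to the one with parameter $t^+$. So $m$ is bounded.

The right side of (\ref{recursion}) involves only moments of order less than $k$.
By induction, for a constant $C$ independent of $t$, the series
$\sum_{k\geq1}z^kE_tX_1^k/k!$ is dominated term by term by the power series
solution of
\[
y=e^{Cz}-1+C\big((1+y)^n-1-ny\big),\qquad y(0)=0 .
\]
This solution is analytic near $0$, by the implicit function theorem. Thus
$\Phi(t+z_0)<\infty$ for a fixed $z_0>0$ and all $t<t^+$, which is absurd.

\textbf{Step 3.} We prove (ii). Let $\pm$ be the sign under consideration. We
claim that for some $C$ and $\delta$, and for $t$ near $t^+$, (\ref{second}) holds
with $x=m$ whenever $\pm(a-m)\geq Cs$.

For $a<a_0$ this is clear, since all $X_i\leq na_0\leq m/2$. For $a\geq a_0$ it
follows from Step 1 under the assumption on $\nu$. Consider instead the assumption
on $\sigma$. By (\ref{scale}), (\ref{escape}) and Chebyshev's inequality, there is
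a level $a'\geq a_0$ with $|a'-m|\leq C_1s$ and $\sigma(a')\leq C_1s$. By
monotonicity, $\sigma(a)\leq C_1s$ when $\pm(a-m)\geq C_1s$. By tightness, all the
$X_i$ are then within $C_2s$ of $a$ with $P^a$-probability at least $1/2$. The
claim follows with $C=C_1+2C_2$.

Put $T=\sum Z_i$. On the event $R_m\geq\delta|\bar X-m|$ we have
$|T|^3\leq n^3\delta^{-1}\sum_{i\neq j}Z_i^2|Z_j|$. Jensen's inequality and the
claim give
\[
E_t(Z_1)_\pm^3\leq E_tT_\pm^3\leq(nC)^3+n^5\delta^{-2}.
\]

\subsection{Proof of Proposition \ref{identity}}

The bound on third moments ensures that $w$ has mean $0$ and variance $1$. Put
$\Sigma_k=\sigma(\bar X)/s(t_k)$. By (\ref{scale}) and (\ref{escape}), the vector
$(Z_1,\ldots,Z_n,\Sigma_k,\bar Y,Y_1)$ is tight under $P_{t_k}$. Along a
subsequence it tends in law to a vector $(\xi_1,\ldots,\xi_n,\Sigma,V,Y)$, and
\[
\xi_1-\bar\xi=\Sigma(Y-V).
\]
The variables $\bar Z$, $\Sigma_k$ and $\bar Y$ are functions of $\bar X$. So (H)
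and (\ref{escape}) show that $Y$ has law $\nu$ and is independent of
$(\bar\xi,\Sigma,V)$.

Since $w$ is nondegenerate, $P(\Sigma>0)>0$, and therefore $EY^2<\infty$.
Normalize $\nu$ as stated. The law of $(\xi_1,\ldots,\xi_n,\Sigma,V)$ is invariant
under permutations of the $\xi_i$. Hence
$E(\xi_1-\bar\xi\mid\bar\xi,\Sigma,V)=0$, which means $\Sigma V=0$. This proves
(\ref{key}).

Under (M), take two independent copies of $(\bar Z,\Sigma_k)$. With probability
tending to $1$, the product of the differences of their coordinates has a
prescribed weak sign. This passes to the limit, so $\Gamma$ is monotone.

Assume (V). If $w$ had an atom $x$, the event $\{\xi_1=x,\ \bar\xi\neq x\}$ would
have positive probability. This contradicts (\ref{key}), because $Y$ has a
density. Thus $w$ has no atom, so $\xi_1\neq\bar\xi$ and $\Sigma>0$ almost surely.

The density $\bar\pi_{t_k}$ is the mixture of the conditional densities of $Z_1$.
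By (V) it is within $o(1)$ in $L^1$ of
$E_{t_k}f_{\bar Z-\Sigma_k\bar Y,\,\Sigma_k}$. The map
$(b,\sigma)\mapsto f_{b,\sigma}$ is bounded and continuous from
$\mathbb R\times(0,\infty)$ to $L^1$. Hence $\bar\pi_{t_k}$ converges in $L^1$ to
$Ef_{\bar\xi,\Sigma}$, which is a density of $w$. This applies to a subsequence of
any subsequence, so the whole sequence converges.

It follows that $(\bar Z,Z_1)$ tends to $(\bar\xi,\xi_1)$ in variation. Along a
subsequence, for almost every value $a$ of $\bar\xi$, the law of $Z_1$ given
$\bar Z=a$ then tends in variation to that of $\xi_1$ given $\bar\xi=a$, and its
distance from the type of $\nu$ tends to $0$. By convergence of types, the limit
is of the type of $\nu$. Its mean is $a$, so it has density $f_{a,\tau(a)}$ for
some $\tau(a)>0$.

\subsection{Proof of Proposition \ref{two}}

\textbf{Step 1: continuity.} Put $G_a(x)=\sqrt{w(a+x)w(a-x)}$. Since
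$\sqrt w\in L^2$, the map $a\mapsto G_a$ is continuous into $L^1$. The set
$U=\{a:G_a\neq0\}$ is open and nonempty, and $\sqrt f\in L^1$ by (\ref{funct}).
Apply convergence of types to the density proportional to $\sqrt f$. It shows that
(\ref{funct}) holds for every $a\in U$, with $c$ and $\tau$ positive and
continuous on $U$.

By the Lebesgue differentiation theorem in $L^2$, the average of $G_a$ over
$(-\epsilon,\epsilon)$ tends to $w(a)$ as $\epsilon\to0$, for almost every $a$.
Hence $w=0$ almost everywhere outside $U$. It also follows that the average of
$\sqrt f$ over $(-\epsilon,\epsilon)$ has a limit $L\in(0,\infty)$, and that
$w=L\sqrt c$ almost everywhere on $U$. We may thus take $w$ continuous and
positive on $U$. The open set $U$ then contains the midpoint of any two of its
points, so it is an interval.

By (\ref{funct}), we may take $f$ continuous and positive on an interval
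$(-\alpha,\alpha)$, and zero outside it. If $U\neq\mathbb R$, then $\alpha$ is
finite and $\alpha\tau(a)=\mathrm{dist}(a,\partial U)$. With $\ell=\log w$ and
$\psi=\log(f/f(0))$,
\begin{equation}\label{logs}
\ell(a+x)+\ell(a-x)-2\ell(a)=\psi(x/\tau(a)),\qquad a\pm x\in U .
\end{equation}

\textbf{Step 2: smoothness.} If $\psi$ vanishes near $0$, then $\ell$ is affine
and we are done. Otherwise the distribution $y\psi'(y)$ is not constant on any
neighborhood of $0$, because $\psi$ is continuous there. Fix $a_1\in U$. We can
then choose a test function $\chi$, with small support around $0$ and
$\int\chi=0$, such that the smooth function
\[
J(r):=\int\psi(x/r)\chi(x)\,dx=r\int\psi(y)\chi(ry)\,dy
\]
satisfies $J'(\tau(a_1))\neq0$. By (\ref{logs}),
$J(\tau(a))=\int(\ell(a+x)+\ell(a-x))\chi(x)\,dx$, which is smooth in $a$. So
$\tau$ is smooth near $a_1$. Using a test function with integral $1$, we see that
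$\ell$ is smooth, and then so is $\psi$.

\textbf{Step 3: conclusion.} Differentiating (\ref{logs}) at $x=0$ gives
\[
2\ell''=\psi''(0)\,\tau^{-2},\qquad 2\ell^{(4)}=\psi^{(4)}(0)\,\tau^{-4}.
\]
If $\psi''(0)=0$, then $\ell$ is affine. Assume $\psi''(0)\neq0$.

If $U\neq\mathbb R$, the distance to $\partial U$ is smooth, so $U$ is a half-line
with an endpoint $x_0$. Then $\ell''(a)$ is proportional to $(a-x_0)^{-2}$, and
$w$ is gamma up to translation and sign.

If $U=\mathbb R$, the positive function $v=\tau^{-2}$ solves $v''=Av^2$ on
$\mathbb R$ for some constant $A$. For $A>0$ every positive solution blows up at a
finite point. Hence $A\leq0$, and $v$ is positive and concave, so it is constant.
Thus $w$ is normal.

\subsection{Proof of Theorem \ref{types}}

\textbf{Step 1: the big jump and reversed types.} Suppose that $\nu$ is of one of
these types. It has no density, so (M) holds. If (c) fails, then $t^+=\infty$ or
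$\nu$ is not of big jump type, and Proposition \ref{moments} gives (\ref{escape}).

Suppose that $E_t|Z_1|^3$ is bounded along some sequence, and apply Proposition
\ref{identity} along a subsequence. Here $Y$ takes two nonzero values, and
$\Sigma=|\xi_1-\bar\xi|/|Y|$. Take $x<x'$ in the support of $w$. Then $\Gamma$
contains $(x,0)$ and $(x',0)$. It also contains a point with abscissa
$(x+(n-1)x')/n$ and positive ordinate. So $\Gamma$ is not monotone, a
contradiction.

Therefore $E_t|Z_1|^3\to\infty$. By (M) and Proposition \ref{moments}(ii), one of
$E_t(Z_1)_\pm^3$ is bounded, so $\kappa$ tends to $+\infty$ or to $-\infty$. Lemma
\ref{skew} gives $\kappa\to+\infty$ and $t^+<\infty$. But then $\nu$ is not of big
jump type, and $E_t(Z_1)_+^3$ is bounded. This contradiction proves (c).

\textbf{Step 2: moment identities.} From now on $\nu$ is of neither type. By
Proposition \ref{moments}, (\ref{escape}) holds and $E_t|Z_1|^3$ is bounded. Let
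$\mathcal W$ be the set of weak limit points of the law of $Z_1$. By Lemma
\ref{skew}(iii), all moments converge along weakly convergent sequences, and each
$w\in\mathcal W$ has a moment generating function near $0$. Write $\kappa(w)$ and
$\kappa_4(w)$ for its third and fourth cumulants. Write $m_w(u)$ and $s_w^2(u)$
for its tilted mean and variance. From (\ref{key}),
\begin{align}
\frac{n-1}{n}\,s_w^2(u)&=\frac{E[\Sigma^2e^{un\bar\xi}]}{Ee^{un\bar\xi}},
\label{variance}\\
\frac{n-1}{n^2}\,\kappa(w)&=\mathrm{Cov}(\Sigma^2,\bar\xi),\label{covariance}\\
\frac{(n-1)(n-2)}{n^2}\,\kappa(w)&=E\Sigma^3\;EY^3 .\label{third}
\end{align}

\textbf{Step 3: if $\nu$ is normal, then (a) holds.} By Lemma \ref{skew}(iii) it
suffices to prove $\kappa\to0$. For $n\geq3$ this follows from (\ref{third}). For
$n=2$ we have $E\Sigma^2=1/2$ and
\[
3E\Sigma^4=E(\xi_1-\bar\xi)^4=(\kappa_4(w)+6)/8 .
\]
So $\mathrm{Var}\,\Sigma^2=\kappa_4(w)/24$. By (\ref{covariance}) and the
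Cauchy--Schwarz inequality, $\kappa_4(w)\geq3\kappa(w)^2$ for every
$w\in\mathcal W$. Hence (\ref{ode}) gives
$\kappa'\geq s(\frac32\kappa^2-o(1))$.

Fix $\epsilon>0$. Near $t^+$ we have $\kappa'\geq\epsilon^2s$ wherever
$|\kappa|\geq\epsilon$. Recall that $\int^{t^+}s\,dt=\infty$. Thus $\kappa$ cannot
reach $\epsilon$ near $t^+$, since it would then be unbounded. It also leaves
$(-\infty,-\epsilon]$ and cannot return. So $\kappa\to0$.

\textbf{Step 4: reduction to a half-line.} Assume from now on that $\nu$ is not
normal. In Steps 4 and 5 we assume either (M), or (V) with $n\geq3$. We first show
that $\kappa(w)\neq0$ for all $w\in\mathcal W$.

Under (M), suppose $\kappa(w)=0$. Since $\Gamma$ is monotone, (\ref{covariance})
shows that any two of its points share a coordinate. As $\bar\xi$ is not constant,
$\Sigma$ is. By (\ref{variance}) $w$ is normal, and then so is $\nu$. Under (V)
with $n\geq3$, $\kappa(w)=0$ gives $EY^3=0$ by (\ref{third}). The same identity
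then gives $\kappa\to0$. So $w$ is normal, and so is the law of $\xi_1$ given
$\bar\xi$, which has the type of $\nu$. Both cases are excluded.

Thus the continuous function $\kappa$ stays away from $0$ near $t^+$. By Lemma
\ref{skew} it is positive there, $t^+<\infty$, and $m$ and $s$ are of exact order
$1/(t^+-t)$. Fix $w\in\mathcal W$, and pass to a subsequence along which $m/s$
converges. Translate $w$ so that it is the limit law of $X_1/s$. This preserves
(\ref{key}) and (\ref{variance}). The support $K$ of $w$ now lies in $[0,\infty)$.
For $u>0$,
\[
m_w(-u)=\lim m(t-u/s)/s
\]
lies between two positive multiples of $1/(1+u)$. Since it tends to $0$ as
$u\to\infty$, we have $0\in K$. Since it does not do so exponentially, $0$ is not
isolated in $K$.

We have $0\leq\xi_1\leq n\bar\xi$. By (\ref{key}), the support of $\nu$ is
therefore compact, with extreme points $-\alpha<0<\beta$, and
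\begin{equation}\label{ends}
\alpha\Sigma\leq\bar\xi,\qquad \beta\Sigma\leq(n-1)\bar\xi .
\end{equation}

\textbf{Step 5: the scale is linear.} We prove that $\alpha\Sigma=\bar\xi$.

Assume (M). By (\ref{covariance}), $\Gamma$ is monotone in the increasing sense.
The support of $(\bar\xi,\xi_1)$ has the two descriptions
\[
\{(\bar x,x_1):x_1,\ldots,x_n\in K\}
=\{(a,a+ry):(a,r)\in\Gamma,\ y\in\mathrm{supp}\,\nu\};
\]
both sets are closed, being images under proper maps. Let $x\in K$, $x>0$. The
points $(x/n,0)$ and $(x/n,x)$ belong to this support. In view of (\ref{ends}),
\[
\Big(\frac xn,\frac{x}{n\alpha}\Big)\in\Gamma,\qquad
\Big(\frac xn,\frac{(n-1)x}{n\beta}\Big)\in\Gamma .
\]
Take $x'\in K$ positive and as small as we like. There is $(a,r)\in\Gamma$ with
$a=(x+x')/n$. Monotonicity gives $\beta r\geq(n-1)x/n$, so $a+\beta r$ is a point
of $K$ in $(x,x+x']$. Thus every point of the closed set $K$ is a limit of larger
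points of $K$, and $K=[0,\infty)$. Consequently $\Gamma$ contains $(a,a/\alpha)$
for all $a\geq0$. By monotonicity it contains no other point.

Assume (V) and $n\geq3$. Put $A=\{w>0\}$ and $B=\{w^{*(n-1)}>0\}$. The set $B$ is
open, since a convolution of nonnegative functions is lower semicontinuous. For
almost every $y\in B$, the law of $\xi_1$ given $n\bar\xi=y$ charges every
neighborhood of $0$. Hence $\alpha\tau(y/n)=y/n$ and, up to null sets,
\begin{equation}\label{supports}
A\cap(y-B)=yF,\qquad F:=\{x:f(\alpha(nx-1))>0\}.
\end{equation}
Fix a nondegenerate compact interval $I\subset B$. For almost every small $x>0$,
(\ref{supports}) gives $1_A(xy)=1_F(x)$ for almost every $y\in I$. So $1_A$ is
almost everywhere constant on some $(0,\epsilon)$, and the constant is $1$ because
$0\in K$. Then $(0,\epsilon)\subset B$, and (\ref{supports}) with $y<\epsilon$
gives $F=(0,1)$. For almost every $y\in B$ we now get $(0,y)\subset A$ up to a
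null set, hence $(0,(n-1)y)\subset B$. By iteration $B=(0,\infty)$, which proves
the claim.

In both cases (\ref{variance}) becomes $(n-1)\alpha^2s_w^2=nm_w^2+s_w^2$, that is,
\[
\gamma\,m_w'=m_w^2,\qquad \gamma:=\frac{(n-1)\alpha^2-1}{n}.
\]
So $\gamma>0$, and $w$ is a gamma law with shape $\gamma$. The variable
$Y=\alpha(\xi_1/\bar\xi-1)$ is then of type Beta$(\gamma,(n-1)\gamma)$. Since
$\gamma$ depends only on $\nu$, the set $\mathcal W$ has one element, and (b)
holds.

\textbf{Step 6: the case (V) with $n=2$.} Proposition \ref{two} applies to every
$w\in\mathcal W$. So $\nu$ is of type Beta$(\gamma,\gamma)$, where exponential
densities on intervals correspond to $\gamma=1$. If $\gamma\neq1$, each $w$ is
gamma with shape $\gamma$ up to translation and sign. The only possible limit
points of $\kappa$ are $\pm2/\sqrt\gamma$. Continuity and Lemma \ref{skew} give
$\kappa\to2/\sqrt\gamma$, and (b) follows.

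Let $\gamma=1$. We must exclude those $w\in\mathcal W$ whose support is bounded
above. If one exists, then $\liminf\kappa\leq-2$. This is clear if its support is
a half-line. Otherwise note that, by Lemma \ref{skew}(iii), $\mathcal W$ is stable
under tilting by $u_0/2$ followed by standardization. On the type of the density
proportional to $e^{\lambda x}1_{[-1,1]}(x)$, this operation increases $\lambda$
by at least $u_0/2$. The skewness tends to $-2$ as $\lambda\to\infty$.

Since $\limsup\kappa\geq0$, the function $\kappa$ then crosses every level in
$(-2,0)$ upwards at times arbitrarily near $t^+$. At such times $\kappa_4\geq0$,
by (\ref{ode}). Hence some $w\in\mathcal W$ has $\kappa(w)=0$ and
$\kappa_4(w)\geq0$. For $\lambda\neq0$, the density above has third cumulant
$2\cosh\lambda/\sinh^3\lambda-2/\lambda^3$. This is nonzero, by the classical
inequality $(\sinh\lambda/\lambda)^3>\cosh\lambda$. So $w$ is uniform, and
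$\kappa_4(w)=-6/5$, a contradiction. Thus $\mathcal W$ consists of the
standardized exponential law, $\kappa\to2$, and (b) holds.

Finally, under (V) the convergence of the tilted laws in variation follows from
Proposition \ref{identity}.

\subsection{Proof of Theorem \ref{domain}}

Put $r(t)=\bar\pi_t^{*n}(0)$. Since $p$ is bounded, $p^{*n}$ and $r$ are
continuous. In both directions of the proof we have $m\to\infty$ and
$\bar\pi_t\to w$ in $L^1$, by assumption or by Theorem \ref{types}. Hence
\[
h_t(y):=\bar\pi_t(y)\,\bar\pi_t^{*(n-1)}(-y)\longrightarrow
h(y):=w(y)\,w^{*(n-1)}(-y)
\]
locally in measure. By Fatou's lemma, $\liminf r\geq w^{*n}(0)>0$. The density of
$Z_1$ given $\bar X=m(t)$ is $h_t/r(t)$. If $r(t)\to w^{*n}(0)$, Scheff\'e's lemma
gives its convergence in $L^1$ to $h/w^{*n}(0)$, which has the required type. This
proves sufficiency.

Conversely, assume (H) and (V). The conditional density of $X_1$ is continuous in
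$a$ as an element of $L^1$. So its distance from the type of $f$ tends to $0$ with
no exceptional levels. Suppose that $r(t_k)\to r_0<\infty$. There are then
$b_k,\sigma_k$ such that $f_{b_k,\sigma_k}\to h/r_0$ locally in measure. If
$(b_k,\log\sigma_k)$ were unbounded, a subsequence of $f_{b_k,\sigma_k}$ would
tend to $0$ locally in measure. So it is bounded, and $h/r_0$ is a probability
density. This means $r_0=w^{*n}(0)$. By continuity, either $r\to w^{*n}(0)$ or
$r\to\infty$.

To exclude the latter, change the tilting parameter:
\begin{equation}\label{change}
\bar\pi_t^{*n}\Big(n\,\frac{m(t')-m(t)}{s(t)}\Big)
=\frac{s(t)}{s(t')}\,r(t')\,e^{-nD(t',t)},\qquad
D(t',t):=\int_t^{t'}(v-t)s^2(v)\,dv .
\end{equation}
Take $t'=t+u/s(t)$ with $|u|\leq u_0$. By Lemma \ref{skew}(iii),
$s(t)/s(t')\geq1/2$ and $D$ is bounded, while the argument on the left covers an
interval of length bounded below. If $r\to\infty$, the integral of
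$\bar\pi_t^{*n}$ would exceed $1$.

\subsection{Proof of Theorem \ref{principle}}

By Theorems \ref{types} and \ref{domain}, (\ref{criterion}) holds with $w=\phi$.
Step 3 of the proof of Theorem \ref{types} gives $\kappa\to0$. Choose $t_1>0$ such
that $|\kappa|\leq2$ and $0<r\leq C$ on $[t_1,\infty)$. There $1/s$ is
$1$-Lipschitz. For $t,t'\geq t_1$ and $d=|t-t'|$,
\[
D(t',t)\geq\int_0^d\frac{x\,dx}{(1/s(t)+x)^2}
\geq\log(1+d\,s(t))-1\geq\log\frac{s(t)}{s(t')}-1 .
\]
By (\ref{change}), $\bar\pi_t^{*n}\leq eC$ at all points which correspond to sums
$x\geq x_1:=nm(t_1)$. For $x\leq x_1$ we have
$e^{tx}p^{*n}(x)\leq C'e^{tx_1}p^{*n}(x_1)$, because $p^{*n}$ is bounded. Hence
\begin{equation}\label{bounded}
\sup_{t\geq t_1}\|\bar\pi_t^{*n}\|_\infty<\infty .
\end{equation}

For $N>n$,
\[
\bar\pi_t^{*N}-\phi^{*N}
=\bar\pi_t^{*n}*\big(\bar\pi_t^{*(N-n)}-\phi^{*(N-n)}\big)
+\phi^{*(N-n)}*\big(\bar\pi_t^{*n}-\phi^{*n}\big).
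\]
In each term a uniformly bounded function is convolved with one that tends to $0$
in $L^1$. So (\ref{criterion}) holds for $N$ summands, and Theorem \ref{domain}
gives (i).

Part (ii) now follows by the classical local limit argument, as in \cite{DF}. Let
$\varphi_t$ be the characteristic function of $\bar\pi_t$. Since third absolute
moments are bounded, there is $\epsilon>0$ such that
$|\varphi_t(u)|\leq e^{-u^2/4}$ for $|u|\leq\epsilon$ and large $t$. For the same
reason, $\varphi_t(u/\sqrt M)^M\to e^{-u^2/2}$ as $t,M\to\infty$. Since
$\bar\pi_t\to\phi$ in $L^1$, we have $|\varphi_t(u)|\leq\rho<1$ for
$|u|\geq\epsilon$ and large $t$. By (\ref{bounded}) and Plancherel's identity,
$\int|\varphi_t|^{2n}$ is bounded. Fourier inversion therefore gives
\[
\sup_x\big|\sqrt M\,\bar\pi_t^{*M}(\sqrt M\,x)-\phi(x)\big|\longrightarrow0
\qquad\text{as }t,M\to\infty .
\]
Take $m(t)=a_N$. The density of the conditional law of $(X_1,\ldots,X_k)$ with
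respect to $(\Pi^{a_N})^{\otimes k}$ is
\[
\bar\pi_t^{*(N-k)}(-Z_1-\cdots-Z_k)\big/\bar\pi_t^{*N}(0).
\]
Under the product law, $(Z_1+\cdots+Z_k)/\sqrt{N-k}$ tends to $0$ in probability.
So this density tends to $1$ in probability. It has expectation $1$, hence it
tends to $1$ in $L^1$, which proves (ii).

\begin{thebibliography}{99}

\bibitem{AL} I. Armend\'ariz and M. Loulakis. Conditional distribution of heavy
tailed random variables on large deviations of their sum. \emph{Stochastic
Process. Appl.} 121 (2011), 1138--1147.

\bibitem{BKR93} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Densities with
Gaussian tails. \emph{Proc. London Math. Soc.} 66 (1993), 568--588.

\bibitem{BKR99} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Limit laws for
exponential families. \emph{Bernoulli} 5 (1999), 951--968.

\bibitem{BKR03} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Domains of
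attraction for exponential families. \emph{Stochastic Process. Appl.} 107 (2003),
83--103.

\bibitem{BNK} O. E. Barndorff-Nielsen and C. Kl\"uppelberg. A note on the tail
accuracy of the univariate saddlepoint approximation. \emph{Ann. Fac. Sci.
Toulouse Math.} (6) 1 (1992), 5--14.

\bibitem{BBC} M. Biret, M. Broniatowski and Z. Cao. A Gibbs conditional theorem
under extreme deviation. arXiv:1610.04052 (2016).

\bibitem{BC1} M. Broniatowski and Z. Cao. Stretched random walks and the behaviour
of their summands. arXiv:1205.5936 (2012).

\bibitem{BC2} M. Broniatowski and Z. Cao. Light tails: Gibbs conditional principle
under extreme deviation. arXiv:1305.3482 (2013).

\bibitem{DF} P. Diaconis and D. A. Freedman. Conditional limit theorems for
exponential families and finite versions of de Finetti's theorem. \emph{J.
Theoret. Probab.} 1 (1988), 381--410.

\bibitem{FK} S. Foss and D. Korshunov. Lower limits and equivalences for
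convolution tails. \emph{Ann. Probab.} 35 (2007), 366--383.

\bibitem{FS} U. Frisch and D. Sornette. Extreme deviations and applications.
\emph{J. Phys. I France} 7 (1997), 1155--1171.

\bibitem{LL} R. G. Laha and E. Lukacs. On a problem connected with quadratic
regression. \emph{Biometrika} 47 (1960), 335--343.

\bibitem{Leh} J. Lehtomaa. Limiting behaviour of constrained sums of two variables
and the principle of a single big jump. \emph{Statist. Probab. Lett.} 107 (2015),
157--163.

\bibitem{Lu} E. Lukacs. A characterization of the gamma distribution. \emph{Ann.
Math. Statist.} 26 (1955), 319--324.

\bibitem{vN} J. von Neumann. Ein System algebraisch unabh\"angiger Zahlen.
\emph{Math. Ann.} 99 (1928), 134--141.

\bibitem{Ru} W. Rudin. Limits of ratios of tails of measures. \emph{Ann. Probab.}
1 (1973), 982--994.

\end{thebibliography}

\end{document}
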